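\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Build}{\mathsf{Build}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}

\title[The Price of a Small Pool]{The Price of a Small Pool: Optimal Rates for Midpoint Recombination on the Sphere Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brandenberger, Doron-Arad and Mossel recently posed genetic search as a query complexity problem. They proved that a large live pool is needed for parity learning, where a single candidate carries all of the reward. We determine how pool size limits search on a basic convex problem: approaching a point of $\R^d$, for fixed $d$, by Gaussian generation, mutation $x\mapsto\mu x+\sigma Z$ of fixed strength $\sigma$, and midpoint recombination. The value of a policy is the expected number of bits of precision that it reaches in $n$ queries.

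For pool size $2\le w\le d$ and $0\le\mu<1$, the optimal value over all adaptive policies is $(c_{w,d}+o(1))\,n^{1-1/w}\log^{1/w}n$, with an explicit constant. Thus each additional slot changes the exponent. The order is the same for $\mu=1$, whereas for $\mu>1$ two slots already give $\Theta(n)$. For $d<w\le n$ the value is $\Theta(n\log w)$. The bound $O(n^{1-1/w}\log^{1/w}n)$ for $w\le d$ survives the addition of arbitrary optimization guided operators, provided that they add Gaussian noise of fixed strength and the candidates stay polynomially bounded.
\end{abstract}

\maketitle

\section{Introduction}

When the operators of a genetic algorithm are expensive, as they are when each one is a call to a language model, it is natural to ask what the best policy can achieve with $n$ calls. Brandenberger, Doron-Arad and Mossel~\cite{BDM} formalized this question in their generation--mutation--recombination (GMR) framework. They found a phase transition in the drift of Gaussian operators, and they used midpoint recombination to build an instance that needs all three types of operator. Their main theorem concerns diversity: a policy that stores $w$ candidates needs $\Theta(w+2^{d-w})$ queries to solve parity learning in $\mathbb F_2^d$.

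The parity objective vanishes at all candidates but one, so nothing is gained by being close to the target. The Gaussian and midpoint examples of~\cite{BDM} do reward gradual progress, and both are solved by policies that store at most three candidates. One might therefore expect pool size to matter little when these operators are applied to a convex problem. The parity argument is consistent with this expectation. It shows that recombination stays in the span of the pool, but over the reals every fresh sample may move that span a constant factor closer to the target.

\subsection*{Our Contribution}

We show that the expectation is false, and we find the optimal tradeoff. We take Gaussian generation, Gaussian mutation with drift $\mu\ge0$ and fixed strength, and midpoint recombination, all as in~\cite{BDM}. We apply them to the sphere function, that is, to the distance from a target in $\R^d$. The dimension is fixed, and $V_n^w$ denotes the best expected number of bits of precision after $n$ queries with pool size $w$.

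\subsubsection*{Each slot changes the exponent.}
For $\mu<1$ and $2\le w\le d$ we prove that
\[
V_n^w=(c_{w,d}+o(1))\,n^{1-1/w}\log^{1/w}n,
\]
and we compute $c_{w,d}$. Up to logarithms, $L$ bits of precision cost $L^2$ queries with two slots, $L^{3/2}$ with three, and $L^{4/3}$ with four. A linear rate first becomes possible at $w=d+1$. The main work is the lower bound on queries, which holds for policies that know the target and remember their entire history.

\subsubsection*{Drift can replace diversity, but bounded noisy guidance cannot.}
The order of $V_n^w$ is unchanged at $\mu=1$, and it jumps to $\Theta(n)$ for every $\mu>1$ and $2\le w\le d$. The critical drift of~\cite{BDM} thus also decides whether a linear rate needs $d+1$ slots or two. In contrast, the exponent $1-1/w$ cannot be improved by any operators that add Gaussian noise of fixed strength and keep the candidates polynomially bounded, however well they are aimed.

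\subsubsection*{Large pools.}
For $d<w\le n$ and every $\mu$ we show that $V_n^w=\Theta(n\log w)$. The leading term is $(n/d)\log_2w$ when $w\to\infty$.

\subsection*{Organization}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:small}--\ref{sec:large} state the three theorems and sketch their proofs. Complete proofs follow in Sections~\ref{sec:pf-guided}--\ref{sec:pf-large}, starting with the general lower bound. Section~\ref{sec:discussion} lists what remains open.

\section{A Model of Genetic Search on the Sphere Function}\label{sec:model}

Logarithms are to base $2$, and $|\cdot|$ is the Euclidean norm.

\begin{definition}
Fix $d\ge1$, a target $x^*\in\R^d$, a drift $\mu\ge0$ and a strength $\sigma>0$. The \emph{sphere framework} is the GMR framework with candidate space $\R^d$, objective
\[
U(z):=-\log|z-x^*|,
\]
full feedback, and three operators of unit cost:
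\begin{itemize}
\item generation returns $Z$;
\item mutation of $x$ returns $\mu x+\sigma Z$;
\item recombination of $x$ and $y$ returns $(x+y)/2$.
\end{itemize}
Each call uses a fresh $Z\sim N(0,I_d)$.
\end{definition}

We set $U(x^*)=+\infty$. The bounds below show that $x^*$ is almost surely never queried.

\medskip\noindent\textbf{Live pools:}
A policy with pool size $w$ holds an ordered list $P_t$ of at most $w$ candidates after round $t$, with $P_0$ empty. In round $t$ it applies an operator to members of $P_{t-1}$, observes the output $z_t$, and selects $P_t$ from $P_{t-1}$ and $z_t$. Candidates are distinguished by the round that produced them. As in~\cite{BDM}, the pool and the round number form the entire state. The policies we construct obey this restriction. Our upper bounds on the value do not use it, and they allow decisions to depend on the whole history.

\medskip\noindent\textbf{Value:}
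Let $V_n^\pi:=\E\max_{t\le n}U(z_t)$, and let $V_n^w$ be its supremum over policies $\pi$ with pool size $w$. The framework is fixed, so $\pi$ may depend on $x^*$. The unrestricted optimum $V_n^*$ of~\cite{BDM} equals $V_n^n$. Asymptotics are for $n\to\infty$, and constants may depend on $d,x^*,\mu,\sigma$.

The first query is a generation, and the negative part of $U(z_1)$ is integrable. Hence, for every $L\ge0$,
\begin{equation}\label{eq:basic}
V_n^\pi\ge L\cdot\Pr\Bigl(\max_{t\le n}U(z_t)\ge L\Bigr)-O(1).
\end{equation}

\section{Related Work}\label{sec:related}

\subsection*{Population size}
The closest result is the parity theorem of~\cite{BDM}. Our starting point is their observation that recombination cannot enlarge the span of the pool. Earlier studies of population size and diversity, such as~\cite{Storch,FOSW}, analyze particular algorithms on discrete problems. Averaging recombination on the sphere function is a classical topic in evolution strategies~\cite{Beyer}. If the mutation strength can be adapted, a single parent converges linearly~\cite{Jag}. Without adaptation, Dietzfelbinger, Rowe, Wegener and Woelfel~\cite{DRWW} proved that blind search on $\{0,\dots,2^L\}$, with one token and the best fixed step distribution, takes $\Theta(L^2)$ steps. Their model has neither a pool nor recombination. We know of no earlier result that gives the optimal rate of averaging recombination as a function of the pool size.

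\subsection*{Bounded memory}
Lower bounds for learners with few bits of memory are known for parity~\cite{Raz,FD} and for Gaussian regression~\cite{SSV,OAI}. The regression bounds grow at most linearly in the number of bits of precision. Memory--query tradeoffs have also been studied for convex feasibility problems~\cite{BZJ,YB}. All of these restrict what an algorithm can remember. Here the policy may know everything, and the restriction is on what it can construct.

\subsection*{Techniques}
The schedule of our small-pool policy is that of the binomial transform of Bentley and Saxe~\cite{BS}, which maintains a data structure in a bounded number of components. See~\cite{MRYY} for its optimality in that setting. Our lower bound shows that an arbitrary genetic policy faces the same binomial count. Charging determinants to linear operations goes back to Morgenstern~\cite{Mor}, and we use a version for denominators. For large pools we use longest-edge bisection~\cite{Kear}, the table and counting arguments familiar from addition chains~\cite{Brauer,Erdos}, and a close-pair estimate of the kind used for Bernoulli convolutions~\cite{PS}. We prove the versions that we need.

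\section{Small Pools: Each Slot Changes the Exponent}\label{sec:small}

\begin{theorem}[Small pools]\label{thm:small}
In the sphere framework, fix $2\le w\le d$ and let
\[
c_{w,d}:=\frac{w}{w-1}\left(\frac{w-1}{w\cdot w!\cdot(d-w+1)}\right)^{1/w}.
\]
\begin{itemize}
\item If $\mu<1$, then $V_n^w=(c_{w,d}+o(1))\,n^{1-1/w}\log^{1/w}n$.
\item If $\mu=1$, then $V_n^w=\Theta(n^{1-1/w}\log^{1/w}n)$.
\item If $\mu>1$, then $V_n^w=\Theta(n)$.
\end{itemize}
When $\mu<1$, any policies with pool size $w$ and value $(1-o(1))V_n^w$ make $(1-o(1))n$ recombination calls in expectation.
\end{theorem}

For example, two slots and $\mu<1$ give $(1+o(1))\sqrt{n\log n/(d-1)}$ bits.

\medskip\noindent\textbf{Proof sketch.}
Suppose that $y$ has $L$ bits of precision. Given a point $p$ whose direction from $y$ is correct to $b$ bits, bisecting the segment $[y,p]$ gains $b$ bits and costs about $L+b$ queries. With two slots, $p$ comes from sampling, so $b=\Theta(\log n)$. With more slots, the policy can first improve the direction of $p$ by the same method, one dimension lower. Nesting this $w-1$ times gives the stated rate, and Theorem~\ref{thm:guided} shows that it is optimal. When $\mu>1$, mutation drives $p$ exponentially far away. The noise then has an exponentially small effect on its direction, so one bisection phase suffices. See Section~\ref{sec:pf-small}.

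\section{Noisy Guided Operators Do Not Replace Diversity}\label{sec:guided}

The lower bound on queries holds for a much wider class of operators. Call an operator \emph{$\sigma$-noisy} if its output has the form $Y+\sigma Z$, where $Z\sim N(0,I_d)$ is independent of $Y$ and the past. The proposal $Y$ is arbitrary: it may be random, use any number of parents, and depend on $x^*$. Call an operator \emph{$q$-averaging} if it returns a convex combination of its inputs with weights in $q^{-1}\Z$. The centroid of $q$ parents is an example.

\begin{theorem}[A bound for all noisy guided operators]\label{thm:guided}
Let $1\le w\le d$, let $\sigma>0$, and let $q\ge2$ be an integer. Consider any framework on $\R^d$ with objective $U$ in which every operator is $\sigma$-noisy or $q$-averaging. Let $\pi$ have pool size $w$. Let $R$ be the number of averaging calls among its first $n$ queries, and let $B:=\max_{t\le n}(1+|z_t-x^*|^2)^{1/2}$. Then for every integer $K\ge1$ and every $\tau\ge0$,
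\begin{equation}\label{eq:main}
V_n^\pi\le\frac{\E R\,\log q}{K}+\frac1K\binom{K+w}{w}\bigl(\tau+\E\log B\bigr)+Cn\,2^{-(d-w+1)\tau},
\end{equation}
where $C$ depends only on $d$ and $\sigma$. In particular, if $q$ is fixed and $\E\log B=O(\log n)$, then $V_n^\pi=O(n^{1-1/w}\log^{1/w}n)$.
\end{theorem}

\noindent\textbf{Proof sketch.}
We write each candidate as a formal combination of noisy outputs and follow the distance from the target to the affine hull of the pool. One noisy output improves this distance by only a few bits. Moreover, a determinant identity shows that all progress made since a given time must appear in the denominators of at most $w-1$ coefficients. Each averaging call pays for at most $\log q$ bits of these denominators. We find $K$ ways to account for the final precision that use disjoint sets of denominators, and we average them. See Section~\ref{sec:pf-guided}.

\begin{remark}
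Each hypothesis is needed. Adaptive mutation strength gives a linear rate~\cite{Jag}, and so does exponential growth of $B$, by the case $\mu>1$ of Theorem~\ref{thm:small}. A noiseless guided recombination that returns the best point of a segment also gives a linear rate with two slots; see Remark~\ref{rem:line}.
\end{remark}

\section{Large Pools: A Logarithmic Gain}\label{sec:large}

\begin{theorem}[Large pools]\label{thm:large}
In the sphere framework, for every $\mu\ge0$, we have $V_n^w=\Theta(n\log w)$ uniformly over $d+1\le w\le n$. If also $w\to\infty$, then
\[
V_n^w=(1+o(1))\,\frac nd\log w.
\]
In particular, $V_n^*=(1+o(1))(n/d)\log n$.
\end{theorem}

\noindent\textbf{Proof sketch.}
With $d+1$ slots, the policy can enclose the target in a simplex and bisect it. With many slots, it stores a table of generated points and averages a running candidate with one table entry per round. This reaches about $(w/2)^n$ points, which are well spread. Conversely, all policies together can produce only $(Cw)^n$ formal combinations. See Section~\ref{sec:pf-large}.

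\section{Proof of Theorem~\ref{thm:guided}: The Lower Bound on Queries}\label{sec:pf-guided}

Put $\kappa:=d-w+1\ge1$. Lift each $z\in\R^d$ to $\hat z:=(z-x^*,1)\in\R^{d+1}$, and let $e:=(0,1)$ be the lift of the target. Every queried $z$ has $|\hat z|\le B$. For a linear subspace $S\subseteq\R^{d+1}$, define
\[
\ell(S):=-\log\dist(e,S).
\]
Then $\ell$ is monotone under inclusion, $\ell(\{0\})=0$, and $U(z)\le\ell(S)$ whenever $\hat z\in S$.

\subsection*{Gains}
If a noisy operator returns $z$ in round $t$, define
\[
\delta(z):=\min_Q\,\dist\bigl(\hat z,\ \spn(\{e\}\cup\{\hat p:p\in Q\})\bigr),\qquad
\gamma(z):=\log\frac{B}{\delta(z)},
\]
where $Q$ ranges over the sublists of $P_{t-1}$ with at most $w-1$ members. We call $\gamma(z)$ the \emph{gain} of $z$. Taking $Q$ empty shows that $\gamma(z)\ge\max\{0,U(z)\}$. Let $\Gamma(N)$ be the largest total gain of at most $N$ noisy outputs.

\begin{lemma}\label{lem:gain}
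Almost surely all gains are finite, and $\E\Gamma(N)\le N(\tau+\E\log B)+Cn2^{-\kappa\tau}$ for all $N\ge1$ and $\tau\ge0$.
\end{lemma}

\begin{proof}
For a given $Q$, the distance in the definition of $\delta(z)$ is the distance from $z-x^*$ to $\spn\{p-x^*:p\in Q\}$. This subspace is determined by the past and has codimension at least $\kappa$ in $\R^d$. Condition on the past and on $Y$, and project onto $\kappa$ directions orthogonal to the subspace. The projection of $z$ has density at most $(2\pi\sigma^2)^{-\kappa/2}$. There are at most $2^w$ sublists, so the conditional probability that $\delta(z)\le\varepsilon$ is $O(\varepsilon^\kappa)$. Integrating this tail shows that $(\log(1/\delta(z))-\tau)_+$ has conditional expectation at most $C2^{-\kappa\tau}$. Finally,
\[
\Gamma(N)\le N(\tau+\log B)+\sum_{z\text{ noisy}}\bigl(\log(1/\delta(z))-\tau\bigr)_+ .\qedhere
\]
\end{proof}

The rest of the argument is deterministic. Fix an execution in which all gains are finite.

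\subsection*{Pedigrees}
Call a noisy output a \emph{founder} if it is stored at the end of its round. Other noisy outputs are never used as inputs. Let $g_1,\dots,g_J$ be the founders in order, and write $\delta_j:=\delta(g_j)$ and $\gamma_j:=\gamma(g_j)$.

Let $\xi_1,\dots,\xi_J$ be the standard basis of $\R^J$, and let $E_j:=\spn(\xi_1,\dots,\xi_j)$. The \emph{pedigree} of $g_j$ is $\xi_j$, whatever its parents were. The pedigree of an averaging output is the corresponding average of the pedigrees of its inputs. The linear map $\Phi:\R^J\to\R^{d+1}$ with $\Phi\xi_j=\hat g_j$ sends the pedigree of $z$ to $\hat z$.

For $0\le j<J$, let $Q_j$ consist of the other candidates in the pool at the end of the round that produced $g_{j+1}$. Thus $|Q_j|\le w-1$, and $Q_0$ is empty. Let $W_j\subseteq E_j$ be the span of the pedigrees of $Q_j$, and put $L_j:=\ell(\Phi W_j)$, so that $L_0=0$. By the definition of $\delta$,
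\begin{equation}\label{eq:delta}
\dist(\hat g_j,\ \R e+\Phi W_{j-1})\ge\delta_j\qquad(1\le j\le J).
\end{equation}
While $g_j$ is the latest founder, every stored candidate and every averaging output has its pedigree in $W_{j-1}+\R\xi_j$. Hence, for $1\le j<J$ and $0\le s\le t<J$,
\begin{equation}\label{eq:nest}
W_j\subseteq W_{j-1}+\R\xi_j,\qquad W_t\cap E_s\subseteq W_s .
\end{equation}
The second inclusion follows from the first by induction on $t-s$.

The \emph{pivot} of a nonzero vector of $\R^J$ is the index of its last nonzero coordinate. Let $A_j$ be the set of pivots of the nonzero vectors of $W_j$. Then $|A_j|=\dim W_j\le w-1$, and~\eqref{eq:nest} gives
\begin{equation}\label{eq:alive}
i\in A_t\quad\Longrightarrow\quad i\in A_j\ \text{ for all } i\le j\le t.
\end{equation}

\subsection*{Denominators}
Let $\Lambda\supseteq\Z^J$ be the additive group generated by all pedigrees in the execution. If $v$ is the pedigree of an averaging output, then $qv$ is an integer combination of earlier pedigrees. Adjoining these vectors one at a time shows that $[\Lambda:\Z^J]\le q^R$.

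The $j$-th coordinates of the vectors in $\Lambda\cap E_j$ form a group $q_j^{-1}\Z$, with $q_j$ a positive integer. The kernel of this coordinate map is $\Lambda\cap E_{j-1}$, so
\[
[\Lambda\cap E_j:\Z^J\cap E_j]=q_j\,[\Lambda\cap E_{j-1}:\Z^J\cap E_{j-1}].
\]
Therefore the numbers $m_j:=\log q_j\ge0$ satisfy
\begin{equation}\label{eq:budget}
\sum_{j=1}^Jm_j\le R\log q.
\end{equation}

The next lemma bounds progress in two ways. Part (2) has at most $w-1$ terms, however long the interval from $s$ to $t$ is.

\begin{lemma}\label{lem:progress}
\begin{enumerate}
\item For $1\le j\le J$, we have $\ell(\Phi(W_{j-1}+\R\xi_j))\le L_{j-1}+\gamma_j$. In particular, $L_j\le L_{j-1}+\gamma_j$ if $j<J$.
\item For $0\le s\le t<J$,
\[
L_t\le L_s+\sum_{i\in A_t\cap(s,t]}(\gamma_i+m_i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a subspace $S\subseteq\R^{d+1}$, let
\[
\vol_S(v_1,\dots,v_k):=\prod_{a=1}^k\dist\bigl(v_a,\ S+\spn(v_1,\dots,v_{a-1})\bigr).
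\]
This is the volume of the parallelepiped spanned by the projections of the $v_a$ onto $S^\perp$. It is unchanged when the $v_a$ are transformed by a matrix of determinant $\pm1$.

For (1), take $S=\Phi W_{j-1}$. By~\eqref{eq:delta},
\[
\dist(e,S)\,\delta_j\le\vol_S(e,\hat g_j)=\vol_S(\hat g_j,e)\le B\dist(e,S+\R\hat g_j).
\]
Taking logarithms proves the claim.

For (2), put $W':=W_t\cap E_s$ and $S:=\Phi W'$. Choose pedigrees $v_1,\dots,v_r$ of members of $Q_t$ that form a basis of $W_t$ modulo $W'$. Their entries are rational. Apply Euclid's algorithm to their coordinates, from the last to the first. These integer row operations have determinant $\pm1$, and they produce $u_1,\dots,u_r\in\Lambda\cap W_t$ with distinct pivots $i_1<\dots<i_r$. The $u_a$ are independent modulo $W'$, so none of them lies in $E_s$. Thus every $i_a$ belongs to $A_t\cap(s,t]$.

Fix $a$ and write $i=i_a$. By~\eqref{eq:nest}, we have $u_a\in W_i$, and so $u_a\in c\,\xi_i+W_{i-1}$ for some $c\ne0$. Since $u_a\in\Lambda\cap E_i$, we have $|c|\ge1/q_i$. The space $W'$ and the vectors $u_1,\dots,u_{a-1}$ lie in $W_t\cap E_{i-1}\subseteq W_{i-1}$. Hence
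\[
\dist\bigl(\Phi u_a,\ S+\spn(e,\Phi u_1,\dots,\Phi u_{a-1})\bigr)
\ge\dist(\Phi u_a,\ \R e+\Phi W_{i-1})\ge\frac{\delta_i}{q_i}.
\]
Each $\Phi v_a$ is the lift of a queried candidate, so its norm is at most $B$. It follows that
\[
\dist(e,S)\prod_{a=1}^r\frac{\delta_{i_a}}{q_{i_a}}
\le\vol_S(e,\Phi u_1,\dots,\Phi u_r)
=\vol_S(\Phi v_1,\dots,\Phi v_r,e)
\le B^r\dist(e,\Phi W_t).
\]
This says that $L_t\le\ell(S)+\sum_a(\gamma_{i_a}+m_{i_a})$. Finally, $\ell(S)\le L_s$ because $W'\subseteq W_s$.
\end{proof}

\subsection*{Disjoint accounts of the same progress}
We now chain these inequalities in many ways, so that no $m_i$ is used in two chains.

\begin{lemma}\label{lem:chains}
Let $0\le s\le t<J$ and $h\ge0$, and suppose that $|A_j\cap(s,j]|\le h$ for all $s\le j\le t$. Then there are pairwise disjoint sets $D_1,D_2,\ldots\subseteq(s,t]$, with $D_1=A_t\cap(s,t]$, such that for every $k\ge1$ the union $D_{\le k}:=D_1\cup\dots\cup D_k$ satisfies
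\[
|D_{\le k}|\le\binom{k+h}{h}-1,
\qquad
L_t\le L_s+\sum_{j\in D_{\le k}}\gamma_j+\sum_{j\in D_k}m_j.
\]
\end{lemma}

\begin{proof}
We use induction on $t-s$. If $A_t\cap(s,t]$ is empty, which includes the case $s=t$, take every $D_k$ empty and apply Lemma~\ref{lem:progress}(2).

Otherwise $h\ge1$. Let $i$ be the least element of $A_t\cap(s,t]$. By~\eqref{eq:alive}, we have $|A_j\cap(i,j]|\le h-1$ for $i\le j\le t$. The induction hypothesis for $(i,t,h-1)$ gives sets $D'_k\subseteq(i,t]$. For $(s,i-1,h)$ it gives sets $D''_k\subseteq(s,i-1]$. Define
\[
D_1:=D_1'\cup\{i\},\qquad D_k:=D_k'\cup D''_{k-1}\quad(k\ge2).
\]
These sets are pairwise disjoint, and $D_1=A_t\cap(s,t]$. By Pascal's rule,
\[
|D_{\le k}|\le\left[\binom{k+h-1}{h-1}-1\right]+1+\left[\binom{k-1+h}{h}-1\right]=\binom{k+h}{h}-1,
\]
where the second bracket is zero for $k=1$. For $k=1$, the bound on $L_t$ is Lemma~\ref{lem:progress}(2). For $k\ge2$, add the $k$-th bound on $L_t-L_i$, the inequality $L_i-L_{i-1}\le\gamma_i$, and the $(k-1)$-st bound on $L_{i-1}-L_s$.
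\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guided}]
Put $N_k:=\binom{k+w-1}{w-1}$. Let $z$ be an averaging output, and let $g_{t+1}$ be the latest founder when $z$ is produced. Lemma~\ref{lem:progress}(1) gives $U(z)\le L_t+\gamma_{t+1}$. Lemma~\ref{lem:chains}, with $s=0$ and $h=w-1$, then gives
\[
U(z)\le\Gamma(N_k)+\sum_{j\in D_k}m_j\qquad\text{for every }k\ge1.
\]
Average over $k=1,\dots,K$. Since the $D_k$ are disjoint,~\eqref{eq:budget} yields
\[
U(z)\le\frac{R\log q}{K}+\frac1K\sum_{k=1}^K\Gamma(N_k).
\]
This also holds for noisy outputs, which satisfy $U(z)\le\Gamma(1)$. Take the maximum over $z$ and then expectations. Lemma~\ref{lem:gain} and the identity $\sum_{k=1}^KN_k=\binom{K+w}{w}-1$ give~\eqref{eq:main}. For the last assertion, take $\tau=\log n$ and $K=\lceil(n/\log n)^{1/w}\rceil$.
\end{proof}

\section{Proof of Theorem~\ref{thm:small}: The Rate for Small Pools}\label{sec:pf-small}

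Keep $\kappa=d-w+1$, and set
\[
\tau:=\frac{\log n}{w\kappa},\qquad K:=\left\lceil\left(\frac{w!\,n}{(w-1)\tau}\right)^{1/w}\right\rceil .
\]
With these choices,
\begin{equation}\label{eq:const}
\frac nK+\frac{\tau K^{w-1}}{w!}\ \sim\ \frac{\tau K^{w-1}}{(w-1)!}\ \sim\ \frac{w}{w-1}\cdot\frac nK\ \sim\ c_{w,d}\,n^{1-1/w}\log^{1/w}n.
\end{equation}

\subsection*{Upper bounds on the value for $\mu\le1$}
Generation and mutation are $\min\{1,\sigma\}$-noisy, since any excess noise can be absorbed into $Y$. Recombination is $2$-averaging. Attach a standard Gaussian $Z_t$ to each round, and let $Z^*:=\max\{1,\sigma\}\max_{t\le n}|Z_t|$. Then $\E Z^*=O(\sqrt{\log n})$. By induction on $t$, we have $|z_t|\le Z^*/(1-\mu)$ if $\mu<1$, and $|z_t|\le tZ^*$ if $\mu=1$. By Jensen's inequality, $\E\log B$ is $O(\log\log n)$ in the first case and $O(\log n)$ in the second.

For $\mu=1$, the last assertion of Theorem~\ref{thm:guided} gives the required order. For $\mu<1$, apply~\eqref{eq:main} with the above $K$ and $\tau$. Here $R\le n$, $\E\log B=o(\tau)$, and the last term is $O(n^{1-1/w})$. So~\eqref{eq:const} gives the required constant.

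If moreover $\E R\le\theta n$ for a fixed $\theta\in(0,1)$, use $\lceil\theta^{1/w}K\rceil$ in place of $K$. The bound is then multiplied by $\theta^{1-1/w}+o(1)$. Together with the next lemma, this proves the assertion about recombination calls.

\subsection*{A matching policy}

\begin{lemma}\label{lem:policy}
For $2\le w\le d$, there are policies with pool size $w$ that use only generation and recombination and have value at least $(c_{w,d}-o(1))\,n^{1-1/w}\log^{1/w}n$.
\end{lemma}

\begin{proof}
In this proof we place the origin at $x^*$, so generation samples from a fixed translate of $N(0,I_d)$. Write $p_1,p_2,\dots$ for the contents of the slots, and $f_1,f_2,\dots$ for their Gram--Schmidt orthonormalization. Define the seminorm and the convex set
\[
r_j(p):=\dist\bigl(p,\spn(p_1,\dots,p_{j-1})\bigr),\qquad
H_j:=\{p:-2\le\langle p,f_i\rangle\le-1\text{ for all }i<j\}.
\]
Both depend only on the slots before $j$. Call $p$ \emph{$(j,b)$-good} if $p\in H_j$ and $r_j(p)\le2^{-b-1}$. A $(1,b)$-good point has $U>b$.

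Let $T:=\lfloor n^{1/w}\rfloor$ and $\beta:=\lfloor\tau-(2/\kappa)\log\log n\rfloor$. For $k\ge0$, put
\[
b_w(k):=\beta,\qquad b_j(k):=\beta\binom{k+w-j-1}{w-j}\quad(j<w).
\]
For $j<w$ we have $b_j(0)=0$ and $b_j(i)=b_j(i-1)+b_{j+1}(i)$. The following procedure is called when exactly the slots $1,\dots,j-1$ are filled.

\medskip\noindent\textbf{Procedure $\Build(j,k)$.}
\begin{enumerate}
\item Generate $T$ times, and store the first $(j,b_j(0))$-good output in slot $j$. If there is none, the run \emph{fails}, and its later actions are irrelevant.
\item If $j<w$, do the following for $i=1,\dots,k$.
\begin{enumerate}
\item Run $\Build(j+1,i)$.
\item Repeat $b_j(i)+4$ times: query $(p_j+p_{j+1})/2$, and let it replace the parent with the larger value of $r_j$, breaking ties by slot.
\item Empty slot $j+1$.
\end{enumerate}
\end{enumerate}

\smallskip
\textit{Live pool.} The schedule is a function of the round number, and every decision is a function of the current pool and the new output. So no further state is needed. Each midpoint replaces one of its parents, so the stored points are obtained from the generated ones by a matrix with independent rows. Only finitely many such matrices can occur, and $w\le d$. Hence the stored vectors are almost surely linearly independent, and the $f_j$ are well defined.

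\smallskip
\textit{Correctness.} We claim that, unless the run fails, $\Build(j,k)$ ends with a $(j,b_j(k))$-good point in slot $j$. This is clear for $j=w$. For $j<w$, we use downward induction on $j$ and induction on $i$. At the start of step (b), the point $p_j$ is $(j,b_j(i-1))$-good and $p_{j+1}$ is $(j+1,b_{j+1}(i))$-good. Since $H_{j+1}\subseteq H_j$, the segment between them lies in $H_j$.

Put $\rho:=r_j(p_j)$, $a:=-\langle p_{j+1},f_j\rangle\in[1,2]$ and $\lambda:=\rho/(\rho+a)\le\rho$. The point $(1-\lambda)p_j+\lambda p_{j+1}$ is orthogonal to $f_j$, so
\begin{equation}\label{eq:product}
r_j\bigl((1-\lambda)p_j+\lambda p_{j+1}\bigr)=\lambda\,r_{j+1}(p_{j+1})\le r_j(p_j)\,r_{j+1}(p_{j+1}).
\end{equation}
The minimum of $r_j$ on the segment is therefore at most $2^{-b_j(i)-2}$. Along the segment, $r_j^2$ is a strictly convex quadratic, so the half kept in step (b) always contains the minimizer. Initially $r_j(p_j-p_{j+1})\le\frac12+2+\frac12=3$. After step (b), both endpoints thus satisfy
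\[
r_j\le2^{-b_j(i)-2}+3\cdot2^{-b_j(i)-4}\le2^{-b_j(i)-1}.
\]
This proves the claim.

\smallskip
\textit{Query count.} Let $R_j(k)$ be the number of recombinations in $\Build(j,k)$. Then $R_w(k)=0$ and $R_j(k)=\sum_{i\le k}(R_{j+1}(i)+b_j(i)+4)$. Induction on $h=w-j$ gives
\[
R_j(k)=h\beta\binom{k+h}{h+1}+O(k^h).
\]
The number of generations is $O(Tk^h)$. Fix $\varepsilon\in(0,1)$ and run $\Build(1,k)$ with $k=\lfloor(1-\varepsilon)K\rfloor$. Since $\beta\sim\tau$, it makes $((1-\varepsilon)^w+o(1))n$ recombinations and $O(n/\log^{1-1/w}n)=o(n)$ generations. This fits the budget for large $n$.

\smallskip
\textit{Success probability.} The $(j,b)$-good points form the product of a unit cube of dimension $j-1$ and a ball of radius $2^{-b-1}$ and dimension $d-j+1$. For $b\ge0$, this set lies within distance $2\sqrt d$ of the target. A generation therefore hits it with probability at least $c2^{-b(d-j+1)}$, for a constant $c>0$. In every call of step (1), this is at least $c2^{-\kappa\beta}\ge cn^{-1/w}\log^2n$. So the run fails with probability at most $n\exp(-\Omega(\log^2n))=o(1)$.

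On success, the precision is at least $b_1(k)\sim(1-\varepsilon)^{w-1}\tau K^{w-1}/(w-1)!$. Apply~\eqref{eq:basic} and~\eqref{eq:const}, and let $\varepsilon\to0$.
\end{proof}

\begin{remark}\label{rem:line}
The policy uses only inner products of vectors $p-x^*$. These are determined by the scores of the candidates and their mutual distances. If stored candidates keep their scores, it therefore needs no knowledge of $x^*$.

By~\eqref{eq:product} with $j=1$, the segment from $p_1$ to any $(2,0)$-good point contains a point at most half as far from the target as $p_1$. A generation is $(2,0)$-good with constant probability. So an operator that returns the best point of a segment gives value $\Omega(n)$ with two slots.
\end{remark}

\subsection*{The case $\mu>1$}
The bound $V_n^w=O(n)$ follows from Lemma~\ref{lem:count} below. For the converse we give a policy with two slots, in the original coordinates.

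Generate $y$ and keep it in the first slot. We condition on $|y|\le1$, which has positive probability. For a small constant $\eta>0$, let $k:=\lfloor\eta n\rfloor$ and $b:=\lfloor k\log\mu\rfloor$, and define
\[
v_j:=\mu^{j-k}\bigl(y+2^b(x^*-y)\bigr)\qquad(0\le j\le k).
\]
Then $|v_0|\le2+|x^*|$ and $v_{j+1}=\mu v_j$. The \emph{stage} of a point $p$ is the largest $j$ with $|p-v_j|\le1$, or $-1$ if there is none. An empty slot has stage $-1$. The stage can be computed from the pool.

In each of the next $\lfloor n/2\rfloor$ rounds, mutate the point $p$ in the second slot, or generate if that slot is empty. Store the output there if it has a larger stage. At stage $0\le j<k$ we have $|\mu p-v_{j+1}|\le\mu$. Since $|v_0|$ is also bounded, every stage below $k$ increases with conditional probability at least some $c>0$ that does not depend on $n$ or $\eta$. If $\eta\le c/4$, comparison with a binomial variable shows that stage $k$ is reached with probability $1-o(1)$.

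Finally, replace $p$ by $(p+y)/2$ a total of $b$ times. This fits the budget if $\eta\log\mu\le1/4$. The result is
\[
y+2^{-b}(p-y)=x^*+2^{-b}(p-v_k),
\]
which has precision at least $b=\Omega(n)$. By~\eqref{eq:basic}, this completes the proof of Theorem~\ref{thm:small}.\qed

\section{Proof of Theorem~\ref{thm:large}: The Rate for Large Pools}\label{sec:pf-large}

\begin{lemma}\label{lem:count}
For every $\mu\ge0$, we have $V_n^w\le(n/d)\log w+O(n)$ uniformly over $1\le w\le n$.
\end{lemma}

\begin{proof}
We use founders and pedigrees as in Section~\ref{sec:pf-guided}, padding pedigrees with zeros to length $n$. We first count the pedigrees that can occur in any execution.

Call a round \emph{active} if it produces a founder or a midpoint. Number the active rounds, and split the numbers $1,\dots,n$ into $\lceil n/w\rceil$ consecutive blocks of length at most $w$. For each block, record the number of new founders and the set of pedigrees that are stored at its start or produced during it. This set has at most $2w$ members.

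Consider a block of length $b$, and fix the earlier records. There are at most $4^w$ choices for the starting set and at most $2^w$ for the number of founders. Suppose that $h\le b$ further pedigrees appear. Label them in any of the $h!$ possible ways, and list for each label the two parents from which that pedigree was first produced. The list determines the labelled set, because the parent relation is acyclic. So the number of choices for these pedigrees is at most
\[
\sum_{h\le b}\frac{(2w)^{2h}}{h!}\le w^be^{4w}.
\]
Multiply over the blocks, and note that each execution has at most $n$ pedigrees. We conclude that all possible pedigrees lie in a deterministic set of size at most $(Cw)^n$.

Fix a possible pedigree $v$, with pivot $j$. Then $v_j\ge2^{-n}$. Condition on a history with $j-1$ founders before a noisy round $t$. The probability that $v_jz_t+\sum_{i<j}v_ig_i$ is within $2^{-L}$ of $x^*$ is $O(2^{(n-L)d})$. Take a union bound over $v$ and $t$, and also over the noisy outputs themselves. This gives
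\[
\Pr\Bigl(\max_{t\le n}U(z_t)\ge L\Bigr)\le(C'w)^n2^{-dL}.
\]
Integrating over $L$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:simplex}
We have $V_n^{d+1}=\Omega(n)$.
\end{lemma}

\begin{proof}
Generate $d+1$ points. With positive probability, they form a simplex of diameter at most $1$ that contains $x^*$. Repeatedly query the midpoint of a longest edge, and keep a half of the simplex that contains $x^*$. By the formula for the length of a median, every new edge has length at most $\sqrt3/2$ times the current diameter. Starting from diameter $D$, each step thus reduces the number of edges longer than $\sqrt3D/2$, until there are none. So the diameter shrinks by a factor $\sqrt3/2$ every $\binom{d+1}{2}$ steps. Now apply~\eqref{eq:basic}.
\end{proof}

\begin{lemma}\label{lem:table}
Let $M:=\lfloor\frac12\min\{w-2,\,n/\log n\}\rfloor$. Uniformly over $w$ with $M\ge2^{d+1}$, we have $V_n^w\ge(1-o(1))(n/d)\log M$.
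\end{lemma}

\begin{proof}
Generate and store $2M$ points $a_{s,i}$, for $s\in\{0,1\}$ and $1\le i\le M$. Let $k:=n-2M-\lfloor\sqrt n\rfloor-1=(1-o(1))n$, and put $N:=M^k$ and $\varepsilon:=N^{-1/d}$. For a word $\omega\in\{1,\dots,M\}^k$, define
\[
y_\omega:=\sum_{j=1}^k2^{-j}a_{j\bmod2,\,\omega_j}+2^{-k}a_{0,1}.
\]
This point can be produced with $k$ midpoints and one extra slot, by starting from $a_{0,1}$ and working from $j=k$ down to $j=1$.

If $\omega$ and $\omega'$ first differ at position $j$, the coefficient of $a_{j\bmod2,\,\omega_j}$ in $y_\omega-y_{\omega'}$ is at least $2^{-j}(1-\frac14-\frac1{16}-\cdots)=\frac23\,2^{-j}$. Call the pair \emph{close} if $|y_\omega-y_{\omega'}|\le2\varepsilon$. This has probability $O(2^{jd}/N)$. At most $N^2M^{1-j}$ ordered pairs first differ at $j$. Since $M\ge2^{d+1}$, the expected number of close ordered pairs, including equal pairs, is $O(N)$. Also $\E|y_\omega|^2\le d$ for every $\omega$.

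Fix $D\ge1$. By Markov's inequality, with probability $1-O(1/D)$ there are at most $DN$ close pairs, and at least $N/2$ words have $|y_\omega|\le D$. By Tur\'an's theorem, at least $(N/2)^2/(DN)=N/(4D)$ of these words are pairwise not close. Let $\Omega$ be the union, over all words, of the balls of radius $\varepsilon$ about $2x^*-y_\omega$. The part of $\Omega$ within distance $2|x^*|+D+1$ of the origin then has volume at least $c/D$. So its standard Gaussian measure is at least some $p(D)>0$, independent of $n$ and $w$.

The policy now generates $\lfloor\sqrt n\rfloor$ times and stores the first output $g\in\Omega$. Since $D$ was arbitrary, this succeeds with probability $1-o(1)$. Let $\omega$ be the first word with $|g+y_\omega-2x^*|\le\varepsilon$, which is a function of the pool. The policy produces $y_\omega$ and queries $(g+y_\omega)/2$. This point has precision at least $(k/d)\log M$. The policy uses $n$ queries and $2M+2\le w$ slots, and~\eqref{eq:basic} finishes the proof.
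\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Lemma~\ref{lem:count} gives both upper bounds. For $d+1\le w<2^{d+2}+2$, the lower bound is Lemma~\ref{lem:simplex}. For larger $w\le n$ and large $n$, Lemma~\ref{lem:table} applies and $\log M=\Theta(\log w)$. If $w\to\infty$, then $\log M\sim\log w$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

The need for diversity found in~\cite{BDM} is present already on the sphere function, for their Gaussian and midpoint operators with $\mu\le1$. A pool of size $w\le d$ must keep importing new directions. Each arrives at the scale of the noise and has to be contracted to the scale of the current error. Extra slots let several directions share one contraction. For $\mu<1$, Theorem~\ref{thm:small} shows that the binomial schedule shares this work optimally, to first order. It also answers the allocation question for these pools: almost the whole budget must go to recombination.

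Three questions remain. First, at the critical drift $\mu=1$ we have determined the order of the value but not its constant. Second, our asymptotics are for fixed $d$, and a tight tradeoff for growing $d$ would have to account for the smaller gain of each sample. Third, the bound~\eqref{eq:budget} uses rational averaging weights, and we have not treated recombination with continuously distributed weights.

\end{document}
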